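\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rad}{\mathcal{R}}

\title{Limits of Identification in Discrete Games\\ with Costly Information Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks how far the known prior and the fixed information cost in the discrete game of \citet{jeong} can be relaxed.
I let a player be uncertain about the competitive effect as well as the base payoff.
Given local continuous variation in an additive payoff shifter and in the rival's entry probability, actions alone then identify the cost and a light-tailed prior among all models with positive cost.
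The main construction shows that no finite number of moments can replace light tails.
For every $n$, there are priors with positive densities and $n$ finite moments under which all costs in an interval $[0,\bar\lambda]$ generate exactly the same best responses.
I also prove a lower bound.
Take a player with perfectly private information, uncorrelated Student shocks of finite variance, and a competitive effect of scale $\kappa$.
For small $\lambda$ and $\kappa$, the nearest model with cost $\lambda$ lies at a distance of exact order $\lambda\kappa^4$ in log odds.
When strategic responses are moderate, detecting the cost therefore requires at least order $\lambda^{-2}\kappa^{-8}$ markets.
\end{abstract}

\section{Introduction}
A firm that considers entering a market is unsure of what it would earn alone and of how much a competitor would take away.
Research on either question is costly.
The econometrician usually sees neither the research nor its findings, so any conclusion about the cost of information has to be drawn from entry decisions.

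\citet{jeong} builds an empirical game for this purpose.
Players acquire information about an additive payoff shock at a cost proportional to mutual information.
Payoffs are identified when the prior is known and the unit cost $\lambda$ is set to one.
The estimated model is then used to measure how much airlines learn, and it is compared with a model of perfectly private information.
Both exercises depend on the prior and the cost that were fixed at the outset.

This paper studies whether the data can determine these two objects.
With a single additive shock they cannot, because every best response is also the best response of a fully informed player with another prior.
I therefore let the competitive effect be uncertain too.
The rival's entry probability then changes what the player wants to learn, and the usual exclusion restriction moves that probability.

First, I show that this variation identifies the cost under a tail condition (Proposition~\ref{prop:id}).
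Suppose that the payoff contains an additive shifter, and that this shifter and the rival's entry probability vary over a rectangle on which both actions are chosen.
If the prior has light tails, for instance sub-Gaussian tails, then any uncertainty about the competitive effect identifies the cost and the entire prior among all models with positive cost.
With a bounded competitive effect or a normal prior, and a shifter with large support, perfectly private information is ruled out as well.

Second, I construct an example that limits this improvement (Proposition~\ref{prop:ex}).
The formula for the cost uses only second moments, and each higher moment adds a further restriction, so one might expect sufficiently many moments to be enough.
They are not.
For any number of finite moments, I construct a family of priors with positive densities on the plane, one for each cost in an interval $[0,\bar\lambda]$, that have identical best responses.
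The corresponding games have the same equilibrium choice probabilities at every value of the covariates.

Finally, I quantify how identification weakens near the additive model (Proposition~\ref{prop:lb}).
The benchmark is a fully informed player with uncorrelated Student shocks of finite variance, whose competitive effect has scale $\kappa$.
For small $\lambda$ and $\kappa$, a player with cost $\lambda$ can imitate the benchmark to within order $\lambda\kappa^4$ in log odds, and no prior achieves a smaller order.
If best responses are contractions in log odds, a test needs at least order $\lambda^{-2}\kappa^{-8}$ markets.

This paper relates to the literature on identification under rational inattention \citep{matejka}.
\citet{brown} and \citet{liao} work with parametric specifications.
The closest result is due to \citet{wang}, who identifies a nonparametric prior and the cost in a single-agent model using an observed cost shifter that drives the cost toward zero.
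\citet{kristensen} obtain nonparametric results using observed covariates that move the payoff component about which the agent learns.
\citet{caplin} recover attention costs by scaling the rewards in an experiment.
Here the cost is constant, no part of the state is observed, and the effect of the rival on the stakes is unknown.
I take two tools from \citet{wang}: the representation of choice probabilities by a latent threshold, and a second-moment identity for that threshold, which builds on \citet{lewbel}.
The same identity appears in free probability \citep[Proposition 2]{haagerup}.

The paper also draws on work on random coefficients in binary choice \citep{ichimura,gautier} and in complete information games \citep{dunker}, and on excluded regressors in incomplete information games \citep{lewbeltang}.
\citet{masten} shows that tails matter for recovering a joint distribution from a limited range of its projections.
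The failure in my example is different, since the projections themselves change with the cost.
The polynomial restrictions that I use are the moment conditions for the Radon transform \citep{helgason,ludwig}.
The link between finitely many such conditions and polynomial decay is classical \citep{solmon}, and I prove the version that I need.

Section~\ref{sec:model} describes the game.
Section~\ref{sec:id} gives the identification result and the example.
Section~\ref{sec:lb} gives the lower bound, and Section~\ref{sec:conc} concludes.
The Appendix contains the proofs.

\textbf{Notation.}
I write $\Lambda(x)=1/(1+e^{-x})$, $L(p)=\log(p/(1-p))$, and $h(p)=-p\log p-(1-p)\log(1-p)$.
The variable $\xi$ has distribution function $\Lambda$ and is independent of all other variables.
The positive constant $C$ may change from line to line.

\section{Model}\label{sec:model}
Two players $i$ and $j$ simultaneously choose actions $Y_i,Y_j\in\{0,1\}$.
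They observe market variables $\mathbf X$ and player-specific variables $\mathbf Z_i,\mathbf Z_j$.

\subsection{Payoff Structure}
Let $V_i$ be one coordinate of $\mathbf Z_i$, and let $\mathbf W_i$ collect $\mathbf X$ and the other coordinates of $\mathbf Z_i$.
Player $i$ receives
\begin{equation}\label{eq:payoff}
U_i=Y_i\,(V_i+\varepsilon_i+\eta_iY_j).
\end{equation}
The unit coefficient on $V_i$ sets the scale of payoffs and costs.

\begin{assumption}\label{as:shock}
Conditional on $\mathbf W_i$, the pair $(\varepsilon_i,\eta_i)$ has a finite mean and is independent of $V_i$, $\mathbf Z_j$, and the rival's shocks.
Its conditional distribution $F_i$ is player $i$'s prior.
Each player acquires signals about own shocks only, with noise that is independent across players, and pays $\lambda_i\ge0$ times the mutual information.
The unit cost $\lambda_i$ depends on the covariates only through $\mathbf W_i$.
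\end{assumption}

The base payoff is $V_i+\E[\varepsilon_i\mid\mathbf W_i]$, and the mean competitive effect is $\E[\eta_i\mid\mathbf W_i]$.
A zero cost gives perfectly private information.
From now on I fix player $i$ and a value of $\mathbf W_i$, drop the subscript, and call $(\lambda,F)$ a \emph{structure}.

\begin{example}[An Entry Game]\label{ex:entry}
A firm earns $V+\varepsilon$ as a monopolist and $V+\varepsilon+\eta$ as a duopolist.
Up to the scale normalization, the linear model of \citet{jeong} is the case of a constant $\eta$, in which news changes both profits by the same amount.
If a demand shock is worth less to a duopolist than to a monopolist, or if the intensity of price competition is uncertain, then $\eta$ is random.
\hfill$\square$
\end{example}

\subsection{Strategy and Equilibrium}
Suppose that $V=v$ and that the rival enters with probability $t$.
Conditional on the shocks, the expected payoff from entry is $v+S_t$, where
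\[
S_t=\varepsilon+t\eta .
\]
For $\lambda>0$, \citet{matejka} show that the optimal entry probabilities are the solutions of
\begin{equation}\label{eq:mm}
\max_{p\in[0,1]}\ \E\log\left(1-p+p\,e^{(v+S_t)/\lambda}\right).
\end{equation}
Given the shocks, the player enters with probability $q=\Lambda(L(p)+(v+S_t)/\lambda)$.
The amount of information acquired is $h(p)-\E h(q)$.

For $\lambda\ge0$ and any real $t$, let $H_t$ be the distribution function of $\lambda\xi-S_t$, and define
\begin{equation}\label{eq:Q}
Q_t(p)=H_t^{-1}(p)-\lambda L(p),\qquad 0<p<1.
\end{equation}
The following lemma restates the threshold representation of \citet{wang} for this game.

\begin{lemma}\label{lem:br}
The function $Q_t$ is the quantile function of a distribution $G_t$, which is weakly continuous in $t$.
The optimal entry probability is $G_t(v)$ whenever $v$ is not an atom of $G_t$.
If $\lambda>0$, then $Q_t$ is real analytic, and $p\in(0,1)$ is optimal if and only if $Q_t(p)=v$.
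\end{lemma}

An equilibrium is a pair of entry probabilities $(P_i,P_j)$, each optimal against the other.
The two actions are independent given the covariates.
A structure therefore affects the data only through the best responses $G_t$.

\section{Identification}\label{sec:id}
\subsection{Data and Identification Conditions}
The econometrician observes actions and covariates in $M$ independent and identically distributed markets.
One equilibrium is played at each value of the covariates, so $P_i$ and $P_j$ are identified.
Since $\mathbf Z_j$ is excluded from \eqref{eq:payoff}, it can move $P_j$ while $V$ is held fixed.

\begin{assumption}\label{as:support}
There are nonempty open intervals $\mathcal V\subseteq\R$ and $T\subseteq(0,1)$ such that $(V,P_j)$ assigns positive probability to every subset of $\mathcal V\times T$ with positive Lebesgue measure.
In addition, one of the following holds.
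\begin{enumerate}
\item (Local support) $0<P_i<1$ whenever $(V,P_j)\in\mathcal V\times T$.
\item (Large support) $\mathcal V=\R$.
\end{enumerate}
\end{assumption}

\begin{definition}
Structures $(\lambda,F)$ and $(\tilde\lambda,\tilde F)$ are \emph{equivalent on} $T$ if $G_t=\tilde G_t$ for every $t\in T$.
\end{definition}

\begin{lemma}\label{lem:data}
Suppose that Assumptions~\ref{as:shock} and~\ref{as:support} hold and that, almost surely, $P_i$ is optimal against $P_j$ under each of two structures.
Under large support, they are equivalent on $T$.
Under local support, they are equivalent on $T$ if both costs are positive.
\end{lemma}

\begin{example}[Example~\ref{ex:entry} continued]
Let $\eta$ equal a constant $\delta$.
Then $G_t(v)=G_0(v+\delta t)$.
The structure with $\tilde\lambda=0$, $-\tilde\varepsilon\sim G_0$, and $\tilde\eta=\delta$ has the same best responses.
Thus the additive model cannot be distinguished from perfectly private information when the prior is unknown.
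\hfill$\square$
\end{example}

\subsection{Identification Result: An Uncertain Competitive Effect}
Two summaries of the best response are
\[
A(t)=\int v^2\dd G_t(v),\qquad B(t)=\int h(G_t(v))\dd v.
\]
When $F$ has finite second moments, the identity of \citet{wang} takes the form
\begin{equation}\label{eq:var}
A(t)+2\lambda B(t)=\E[(\varepsilon+t\eta)^2].
\end{equation}
The right-hand side is quadratic in $t$, whatever the prior.
Taking third divided differences at four entry probabilities of the rival gives
\begin{equation}\label{eq:formula}
\lambda=-\frac{A[t_0,t_1,t_2,t_3]}{2B[t_0,t_1,t_2,t_3]},
\end{equation}
provided that the denominator is nonzero.
Identification can therefore fail only if $B$ is itself a polynomial of degree at most two on $T$.
The next result gives conditions on the true prior alone.
The competing prior may be any distribution with a finite mean.

\begin{proposition}\label{prop:id}
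Let $\eta$ be nonconstant under $F$, and let $(\tilde\lambda,\tilde F)$ be equivalent to $(\lambda,F)$ on a nonempty open interval $T$.
Then $\tilde\lambda=\lambda$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\lambda>0$, $\eta$ is bounded, and $\E\varepsilon^2<\infty$.
\item[(b)] $F$ is a nonsingular bivariate normal distribution, or a nonsingular bivariate Student distribution with more than two degrees of freedom.
\item[(c)] $\lambda>0$, $\tilde\lambda>0$, and $F$ has \emph{light tails}: $\E\exp(\|(\varepsilon,\eta)\|^{1+\gamma})<\infty$ for some $\gamma>0$.
\end{enumerate}
In each case the two priors have the same mean and give $S_t$ the same distribution for all $t\in T$.
If $F$ has light tails, then $\tilde F=F$.
\end{proposition}

By Lemma~\ref{lem:data}, case (c) identifies the payoffs, the cost, the prior, and the amount of information acquired under local support.
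The reason behind (a) and (b) is that $B$ extends to an analytic function on $\R$ that grows like $|t|$ in both directions, which no polynomial does.
Light tails do not directly give this analyticity.
For (c), I show instead that two distinct positive costs can be equivalent only if $\eta$ is bounded.

\subsection{Non-identification Result: Finitely Many Moments}
Let
\[
s_\nu(a,b)=\frac1{2\pi}\left(1+\frac{a^2+b^2}{\nu}\right)^{-(\nu+2)/2}
\]
be the bivariate Student density with $\nu$ degrees of freedom.
Call a function $f$ on $\R^2$ \emph{symmetric} if $f(-a,-b)=f(a,b)$.
Fix any means $\pi$ and $\delta$, which may depend on $\mathbf W_i$.
For a symmetric density $f$ and $\kappa>0$, let $F[f,\kappa]$ be the distribution of
\[
(\varepsilon,\eta)=(\pi+a,\ \delta+\kappa b),\qquad (a,b)\sim f.
\]

\begin{proposition}\label{prop:ex}
For every $\nu>1$ there exist $\kappa,\bar\lambda,C>0$ and continuous symmetric densities $f_\lambda$, $0\le\lambda\le\bar\lambda$, such that
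\[
C^{-1}s_\nu\le f_\lambda\le Cs_\nu
\]
and the structures $(\lambda,F[f_\lambda,\kappa])$ are all equivalent on $[0,1]$.
These objects do not depend on $\pi$ or $\delta$.
If $\nu\le2$, one can take $f_0=s_\nu$.
\end{proposition}

Each of these priors has full support and finite moments of every order below $\nu$.
The structures share their mean payoffs, so they do not differ by a rescaling.
Against any rival, they produce the same set of equilibrium choice probabilities at every value of the covariates.
Yet the player observes the shocks for free in one of them and pays for noisy signals in all the others.

The example has two consequences for Proposition~\ref{prop:id}.
The light tails in (c) cannot be replaced by any finite number of moments.
The threshold of two degrees of freedom in (b) is exact.

The construction works backward from the best responses.
For each $t$ separately, a suitable $G_t$ can be rationalized at every small cost by some distribution of $S_t$.
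The difficulty is that these distributions must be projections of one prior.
This forces $\E S_t^k$ to be a polynomial of degree at most $k$ in $t$, for every $k<\nu$ and every cost.
I arrange this by making each mixed moment $\int_0^1Q_t^mL^n\dd p$ with $m+n<\nu$ a polynomial of degree at most $m+n$.
Rare large values of the competitive effect cancel the unwanted derivatives at $t=0$, and a small correction makes the cancellation exact on an interval.
Fourier inversion then produces the priors.

\section{A Lower Bound on the Number of Markets}\label{sec:lb}
Fix $\nu>2$, and take as a benchmark the structure $(0,F[s_\nu,\kappa])$, with best responses $G_t^*$.
By Proposition~\ref{prop:id}(b), no structure with positive cost is equivalent to it.
As $\kappa\to0$, it approaches an additive model.
I measure the distance of a structure from the benchmark by
\[
D(\lambda,F)=\sup_{v\in\R,\ t\in[0,1]}\left|L(G_t(v))-L(G_t^*(v))\right|.
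\]

The statistical conclusion also involves the rival, whose structure I hold fixed.

\begin{assumption}\label{as:lip}
In the benchmark game, the log odds of each player's best response are finite and Lipschitz in the other player's entry probability, with a constant $K<4$ that is uniform over the covariates.
\end{assumption}

This assumption makes best responses contractions in log odds.
It holds, for example, when both players have benchmark structures with uniformly small $|\delta|$ and $\kappa$, because the Lipschitz constant is then $O(|\delta|+\kappa^2)$.

\begin{proposition}\label{prop:lb}
There are positive constants $\bar\lambda,\bar\kappa,C$, depending only on $\nu$, such that the following hold for $0<\lambda\le\bar\lambda$ and $0<\kappa\le\bar\kappa$.
\begin{enumerate}
\item[(a)] With the infimum taken over all priors with a finite mean,
\[
C^{-1}\lambda\kappa^4\le\inf_F D(\lambda,F)\le C\lambda\kappa^4 .
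\]
The upper bound is met by a prior $F[f_\lambda,\kappa]$ with $|f_\lambda/s_\nu-1|\le C\lambda$.
\item[(b)] Suppose that Assumption~\ref{as:lip} holds.
For any distribution of the covariates and any equilibrium selection, every test of the benchmark against $(\lambda,F[f_\lambda,\kappa])$ based on $M$ markets satisfies
\[
\text{power}\le\text{size}+C'\sqrt M\,\lambda\kappa^4,
\]
where $C'$ depends only on $\nu$ and $K$.
\end{enumerate}
\end{proposition}

Power can thus exceed size by a fixed amount only if $M$ is at least of order $\lambda^{-2}\kappa^{-8}$.
Halving the uncertainty about the competitive effect multiplies this bound by $256$.
The bound applies even if the econometrician knows the mean payoffs and the rival's structure.

Estimation is limited in the same way.
Choose $\lambda$ to be a small multiple of $\min\{1,\kappa^{-4}M^{-1/2}\}$, so that the last term in (b) is at most $1/2$.
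Under one of the two structures, any estimator of the cost then errs by at least $\lambda/2$ with probability at least $1/4$.

\section{Conclusion}\label{sec:conc}
Under the support conditions above, uncertainty about the competitive effect allows a positive information cost and a light-tailed prior to be recovered from entry decisions.
This improvement has two limits.
It fails under any finite moment condition, and at the Student benchmark the required number of markets grows at least as $\kappa^{-8}$ when the uncertainty vanishes.

Some cases remain open.
I do not settle identification for general priors that have all moments but lack light tails, or whether a zero cost can be excluded throughout case (c).
The order in Proposition~\ref{prop:lb}(a) is exact, but I do not construct an estimator that attains the statistical bound.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:br}}
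For $\lambda=0$, the player enters when $v+S_t>0$ and stays out when $v+S_t<0$, and the claims follow.

Let $\lambda>0$.
The derivative of \eqref{eq:mm} at $p\in(0,1)$ is $(\E q-p)/(p(1-p))$, and $\E q=H_t(v+\lambda L(p))$.
It therefore has the sign of $v-Q_t(p)$.
The function $H_t(y)=\E\Lambda((y+S_t)/\lambda)$ is holomorphic for $|\operatorname{Im}y|<\pi\lambda$ and has a positive derivative on $\R$.
Hence $Q_t$ is real analytic.
Evaluating $q$ at $v=Q_t(p)$ gives $\E q=p$, and by Jensen's inequality
\[
Q_t'(p)=\frac{\lambda}{\E[q(1-q)]}-\frac{\lambda}{p(1-p)}\ge0.
\]
The claims about optimality follow.
Finally, $H_t(y)$ is continuous in $t$ and strictly increasing in $y$, so $Q_t(p)$ is continuous in $t$.\qed

\subsection{Proof of Lemma~\ref{lem:data}}
For almost every $t\in T$, the structures have a common optimal entry probability at almost every $v\in\mathcal V$.
Under large support, this gives $G_t=\tilde G_t$.
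Under local support with positive costs, the common probability $p$ is interior and satisfies $Q_t(p)=v=\tilde Q_t(p)$.
The two analytic functions then agree at uncountably many points, and hence on $(0,1)$.
Weak continuity extends the equality to every $t\in T$.\qed

\subsection{Proof of Proposition~\ref{prop:id}}
\emph{Step 1: the moment identity.}
For a distribution $G$ with quantile function $Q$ and an integer $m\ge1$,
\begin{equation}\label{eq:layer}
Q(p)^m=\int mv^{m-1}\bigl(\mathbf 1\{v>0\}-\mathbf 1\{p\le G(v)\}\bigr)\dd v.
\end{equation}
Since $h'=-L$, the case $m=1$ gives $\int_0^1QL\dd p=\int h(G)\dd v$ whenever $Q$ is square integrable.

By \eqref{eq:Q}, $\lambda\xi-S_t$ has quantile function $Q_t+\lambda L$.
Thus $S_t$ is square integrable if and only if $Q_t$ is.
Equating second moments and cancelling $\lambda^2\E\xi^2$ gives \eqref{eq:var}.

In all three cases $F$ has finite second moments.
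Equivalence at two values of $t$ shows that $\tilde F$ does too.
If $\tilde\lambda\ne\lambda$, subtracting the two versions of \eqref{eq:var} shows that $B$ is a polynomial on $T$.

\emph{Step 2: a criterion.}
Define $B$ on $\R$ using $(\lambda,F)$.
Then
\begin{equation}\label{eq:B}
B(t)+\lambda\E\xi^2=\int_0^1H_t^{-1}L\dd p=\int h(H_t(y))\dd y.
\end{equation}
As $t\to\pm\infty$, $(\lambda\xi-S_t)/|t|\to\mp\eta$ in mean square, so the quantile functions converge in $L^2$.
Hence $B(t)/|t|$ tends to $\int h(\Pr(\mp\eta\le y))\dd y$, which is finite and positive.
It follows that $B$ is not a polynomial on $\R$.
If $B$ is real analytic on $\R$, it is not a polynomial on $T$ either, and $\tilde\lambda=\lambda$.

For analyticity it suffices that each real $t_0$ has a complex neighborhood on which $H_t(y)$ is holomorphic in $t$ and
\begin{equation}\label{eq:rel}
|H_t(y)-H_{t_0}(y)|\le\tfrac12\min\{H_{t_0}(y),1-H_{t_0}(y)\}\quad\text{for all }y\in\R.
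\end{equation}
Indeed, on the disc $|z-p|\le\frac12\min\{p,1-p\}$ we have $|h'(z)|\le|L(p)|+C$, and so $|h(z)|\le Ch(p)$.
The last integrand in \eqref{eq:B} is then holomorphic in $t$ and has an integrable bound.

\emph{Step 3: cases (a) and (b).}
For real $x$, $q=\Lambda(x)$, and complex $|w|\le1/2$,
\[
|\Lambda(x+w)-\Lambda(x)|=\left|\frac{q(1-q)(e^w-1)}{1+q(e^w-1)}\right|\le C|w|q(1-q).
\]
In case (a), take $x=(y+S_{t_0})/\lambda$ and $w=(t-t_0)\eta/\lambda$.
Taking expectations gives \eqref{eq:rel} for $t$ near $t_0$.

In case (b), $S_t$ belongs to a fixed location-scale family.
Its location is affine in $t$, and its squared scale $\sigma(t)^2$ is a strictly positive quadratic.
If $\lambda=0$, then $B$ is proportional to $\sigma$ and is analytic.

If $\lambda>0$, the density $k_t$ of $S_t$ extends holomorphically to $t$ near $t_0$, and its integral remains one.
For a Student prior, $\sup_x|k_t(x)/k_{t_0}(x)-1|\to0$ as $t\to t_0$, which gives \eqref{eq:rel}.
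For a normal prior, $\int e^{|x|/\lambda}|k_t-k_{t_0}|\dd x\to0$.
In this case \eqref{eq:rel} follows from $e^{-|x|}\Lambda(y)\le\Lambda(y+x)\le e^{|x|}\Lambda(y)$ and the same bounds for $1-\Lambda$.

\emph{Step 4: case (c).}
Put $W=e^{S_t/\lambda}$, $m_k(t)=\E W^k$, and $\Pi(z)=\E[zW/(1+zW)]$ for $z\ge0$.
Since $|\Pi^{(k)}(z)|=k!\,\E[W^k/(1+zW)^{k+1}]$ for $k\ge1$, all moments of $W$ are finite if and only if $\Pi$ is smooth up to zero.
The inverse of $\Pi$ is
\[
p\mapsto\frac{p}{1-p}\,e^{Q_t(p)/\lambda}.
\]
Thus all moments of $W$ are finite if and only if $Q_t$ extends smoothly to $p=0$.
Replacing $S_t$ by $-S_t$ gives the corresponding statement for $1/W$ at $p=1$.
These conditions involve only $Q_t$.
Applying them at two values of $t\in T$ shows that $\tilde F$ has a finite moment generating function on $\R^2$.

Write $n(t)=m_2(t)/m_1(t)^2\ge1$ and $\ell(t)=\log m_1(t)$.
Inverting $\Pi(z)=m_1z-m_2z^2+O(z^3)$ gives
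\[
Q_t(0)=-\lambda\ell(t),\qquad Q_t'(0)=\lambda(n(t)-1).
\]
With $r=\lambda/\tilde\lambda$, we obtain $\tilde\ell=r\ell$ and $\tilde n-1=r(n-1)$ on $T$.
By analyticity, both identities hold on $\R$.
In particular, $|\log\tilde n-\log n|\le|\log r|$.

Let $\E_t$ denote expectation under the measure with density $e^{S_t/\lambda-\ell(t)}$ relative to $F$.
Define
\[
\Delta(t)=\ell(2t)-2\ell(t)+\ell(0)\ge0,\qquad \alpha(t)=\log\E_te^{\varepsilon/\lambda}.
\]
Then $\log n(t)=\Delta(t)+\alpha(2t)-\ell(0)$.
The density of the measure at $t$ relative to the measure at $0$ has second moment $e^{\Delta(t)}$ under $\E_0$.
For every $k\ge1$, the Jensen and Cauchy--Schwarz inequalities give
\[
|\alpha(t)|\le\frac1k\log\E_te^{k|\varepsilon|/\lambda}\le\frac{\Delta(t)}{2k}+C_k.
\]
The same relations hold for the other structure, with $\tilde\Delta=r\Delta$.
Therefore
\[
|r-1|\,\Delta(t)\le\frac{1+r}{2k}\Delta(2t)+C_k'\qquad\text{for all }t\in\R.
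\]

Suppose that $r\ne1$.
Light tails and Young's inequality give $\Delta(t)\le C(1+|t|)^{1+1/\gamma}$.
Choose $k$ so large that $(1+r)/(2k|r-1|)<2^{-1-1/\gamma}$.
Iterating the last display shows that $\Delta$ is bounded.
Hence $\ell(2t)\le2\ell(t)+C$, and so $\ell(\pm2^l)\le C2^l$ for all integers $l\ge0$.
Since $\lambda\ell(\pm t)/t\to\operatorname{ess\,sup}(\pm\eta)$ as $t\to\infty$, the variable $\eta$ is bounded.
Case (a) now gives $r=1$, a contradiction.

\emph{Step 5: the prior.}
Once $\tilde\lambda=\lambda$, equation \eqref{eq:Q} gives $\tilde H_t=H_t$ on $T$.
The characteristic function of $\xi$ has no zeros, so $S_t$ has the same distribution under both priors.
The means agree because $\E S_t$ is affine in $t$.
If $F$ has light tails, both joint characteristic functions are entire.
They agree on the open set $\{(\omega,t\omega):\omega\ne0,\ t\in T\}$, so $\tilde F=F$.\qed

\subsection{Auxiliary Lemmas}
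Fix $\nu>1$ and an integer $N>\nu+2$.
For a function $f$ on $\R^2$, let
\[
\Rad f(v,t)=\int f(v-tb,b)\dd b.
\]
If $f$ is the density of $(a,b)$, this is the density of $a+tb$.
Fix a smooth function $\vartheta$ that equals one on $[-1,1]$ and has support in $(-2,2)$.

Let $\mathcal G$ be the space of even functions on $\R$ that are finite sums of polynomials times normal densities, with arbitrary means and variances.
I consider densities
\begin{equation}\label{eq:f}
f(a,b)=s_\nu(a,b)+\sum_kw_k(a)\beta_k(b)\ \ge\ \tfrac12s_\nu(a,b)
\end{equation}
and families
\begin{equation}\label{eq:g}
g(v;\theta)=\Rad f(v,t)+\sum_lc_l\chi_l(v),\qquad\theta=(t,\mathbf c).
\end{equation}
The sums are finite, $w_k,\beta_k,\chi_l\in\mathcal G$, and $\int\beta_k=\int\chi_l=0$.
For small real $\theta$, $g$ is an even density with $g\ge C^{-1}(1+|v|)^{-\nu-1}$.
At $\theta=0$ it is the Student density.
Write $G$ and $Q$ for its distribution and quantile functions, and put $\Gamma=L\circ G$.

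Let $\Omega_\rho=\{v\in\mathbb C:|\operatorname{Im}v|<\rho(1+|\operatorname{Re}v|)\}$.
Say that a function of $v$ and finitely many parameters has \emph{order} $m$ if, for some $\rho>0$, it is holomorphic and bounded by $C(1+|v|)^m$ when $v\in\Omega_\rho$ and the parameters lie in the complex ball of radius $\rho$.
Around each $v\in\Omega_{\rho/2}$, the set $\Omega_\rho$ contains a disc with radius proportional to $1+|v|$.
By Cauchy's estimates, a derivative in $v$ lowers the order by one, and a derivative in a parameter preserves it.

The family $g$ has order $-\nu-1$.
Indeed, $\Rad s_\nu$ is the Student density with scale $\sqrt{1+t^2}$.
Every other term is a polynomial in $v$ times a normal density, with coefficients, mean, and variance holomorphic in $\theta$ near zero.

The first lemma rationalizes $G$ at each small cost, one value of $t$ at a time.

\begin{lemma}\label{lem:cost}
There is a function $g^\lambda(v;\theta)$, even in $v$, such that $(g^\lambda-g)/\lambda$ has order $-\nu-3/2$, with $(\theta,\lambda)$ as parameters.
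For small real $\theta$ and small $\lambda\ge0$, it is a density, and a player with cost $\lambda$ whose shock has density $g^\lambda$ has best response $G$.
\end{lemma}
\begin{proof}
Extend $G$ by $G(v)=\frac12+\int_0^vg$.
As $|v|\to\infty$ in the right half of $\Omega_\rho$, $v^\nu(1-G(v))$ converges to a limit bounded away from zero, uniformly for small $\theta$.
The left half is symmetric.
After reducing $\rho$, the product $G(1-G)$ therefore has no zeros.
It follows that $\Gamma'=g/(G(1-G))$ has order $-1$.
Hence $\Gamma$ is odd and
\begin{equation}\label{eq:log}
|\Gamma(v)|\le C\log(2+|v|).
\end{equation}

For $y\in\Omega_{\rho/2}$ and small complex $\lambda$, the map $v\mapsto y-\lambda\Gamma(v)$ is a contraction of a disc around $y$ with radius proportional to $1+|y|$.
Its fixed point $v(y)$ is holomorphic in all variables, is odd in $y$, and satisfies $|v(y)-y|\le C|\lambda|(1+|y|)^{1/2}$.
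Put $H(y)=G(v(y))$.
Then $(H-G)/\lambda$ has order $-\nu-1/2$, so $(H'-g)/\lambda$ has order $-\nu-3/2$.
For real $\theta$ and $\lambda\ge0$, $H$ is the distribution function with quantile function $Q+\lambda L$.

Define
\[
g^\lambda(y)=\frac1{2\pi}\int_{-\pi}^{\pi}H'(y+\mathrm i\lambda w)\dd w .
\]
Since $(g^\lambda-H')/\lambda$ has order $-\nu-2$, the stated order follows.
For real arguments $g^\lambda$ is real and even, and for small $\lambda$ it is positive by the lower bound on $g$.
Shifting the contour shows that its Fourier transform is that of $H'$ multiplied by $\sinh(\pi\lambda\omega)/(\pi\lambda\omega)$.
This factor is the reciprocal of the characteristic function of $\lambda\xi$.
Thus $g^\lambda$ is a density, and $\lambda\xi-S$ has distribution $H$ when $S\sim g^\lambda$.
Lemma~\ref{lem:br} completes the proof.
\end{proof}

For integers $m,n\ge0$ with $m+n<\nu$, define
\[
\mu_{mn}(\theta)=\int_0^1Q^mL^n\dd p=\int v^m\Gamma^ng\dd v.
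\]
By \eqref{eq:log}, these functions are analytic near zero.
They vanish when $m+n$ is odd, and they are constant when $m=0$.
For $S\sim g^\lambda$ and an integer $0\le k<\nu$,
\[
\E(S+\lambda\xi)^k=\sum_{n=0}^k\binom kn\lambda^n\mu_{k-n,n}.
\]
Solving recursively for $\E S^k$ gives
\begin{equation}\label{eq:J}
J_k(\theta,\lambda):=\frac1\lambda\int v^k(g^\lambda-g)\dd v=\sum_{m+n\le k}\gamma_{kmn}(\lambda)\,\mu_{mn}(\theta),
\end{equation}
where the $\gamma_{kmn}$ are polynomials that do not depend on $\theta$.
Note that $J_k=0$ when $k$ is zero or odd.

The second lemma assembles a function on the plane from its projections.
For a smooth function $d(v,t)$, let
\[
\|d\|=\max_{l\le N+3,\ k\le N}\ \sup_{v,t}\ (1+|v|)^{\nu+3/2+l}\,|\partial_v^l\partial_t^kd(v,t)|.
\]

\begin{lemma}\label{lem:radon}
Let $d$ be real, smooth, even in $v$, and zero for $|t|\ge1/2$, with $\|d\|<\infty$.
Suppose that $\int v^kd(v,t)\dd v=0$ for all $t$ and all integers $0\le k<\nu$.
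Then there is a continuous symmetric function $e$ with $\Rad e=d$, $\iint e=0$, and $|e|\le C\|d\|s_\nu$, where $C$ depends only on $\nu$ and $N$.
\end{lemma}
\begin{proof}
Let $\hat d(\omega,t)$ be the Fourier transform in $v$.
For $\omega\ne0$ and $l+k\le N$, the function $(\omega\partial_\omega)^l\partial_t^k\hat d$ is the transform of $(-1-v\partial_v)^l\partial_t^kd$.
Integration by parts shows that the latter also has vanishing moments below order $\nu$.
The bound $|e^{\mathrm ix}-\sum_{0\le n<\nu}(\mathrm ix)^n/n!|\le C|x|^\nu$ controls small $\omega$, and three integrations by parts control large $\omega$.
Together they give
\[
|(\omega\partial_\omega)^l\partial_t^k\hat d|\le C\|d\|\min\{|\omega|^\nu,|\omega|^{-3}\}.
\]

Put $\Phi(\zeta)=\hat d(\zeta_1,\zeta_2/\zeta_1)$ for $|\zeta_2|<|\zeta_1|$, and $\Phi(\zeta)=0$ otherwise.
This function is real, even, and continuous.
In the coordinates $(\omega,t)$, we have $\partial_{\zeta_1}=\omega^{-1}(\omega\partial_\omega-t\partial_t)$ and $\partial_{\zeta_2}=\omega^{-1}\partial_t$.
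Hence, for $\zeta\ne0$ and $|\alpha|\le N$,
\[
|\partial^\alpha\Phi(\zeta)|\le C\|d\|\,|\zeta|^{-|\alpha|}\min\{|\zeta|^\nu,|\zeta|^{-3}\}.
\]
In particular, $\Phi$ is integrable.
Let $e$ be its inverse Fourier transform.
Split $\Phi$ by a smooth partition of unity into pieces supported where $|\zeta|$ is comparable to $2^m$, $m\in\mathbb Z$.
Bounding each piece directly, or after $N$ integrations by parts, gives
\[
|e(x)|\le C\|d\|\sum_{m\in\mathbb Z}\frac{2^{2m}\min\{2^{m\nu},2^{-3m}\}}{(1+2^m|x|)^N}\le C\|d\|(1+|x|)^{-\nu-2},
\]
because $N>\nu+2$.
Thus $e$ is integrable and $\iint e=\Phi(0)=0$.
The transform of $\Rad e(\cdot,t)$ is $\Phi(\omega,t\omega)=\hat d(\omega,t)$, so $\Rad e=d$.
\end{proof}

The third lemma combines the first two.
Let $\mathbf c(t)$ be real analytic near zero with $\mathbf c(0)=0$, and evaluate $g$, $g^\lambda$, and $J_k$ at $\theta=(t,\mathbf c(t))$.
Let $r_k(t,\lambda)$ be $J_k$ minus its Taylor polynomial of degree $k$ at $t=0$.
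For each even $k$ with $2\le k<\nu$, fix a smooth, even, compactly supported function $u_k$ with $\int v^lu_k\dd v=\mathbf 1\{l=k\}$ for all integers $0\le l<\nu$.

\begin{lemma}\label{lem:transfer}
Fix a sufficiently small $\kappa>0$.
There is a constant $C$ such that, for every small $\lambda>0$, some continuous symmetric function $e_\lambda$ satisfies $\iint e_\lambda=0$, $|e_\lambda|\le Cs_\nu$, and
\[
g+\lambda\Rad e_\lambda=g^\lambda-\lambda\sum_kr_k(t,\lambda)u_k\qquad\text{for }|t|\le\kappa.
\]
\end{lemma}
\begin{proof}
Choose a smooth, symmetric, compactly supported function $e^{(1)}$ such that
\[
\iint(a+tb)^ke^{(1)}\dd a\dd b=J_k-r_k\qquad\text{for all integers }0\le k<\nu.
\]
The right-hand side is a polynomial in $t$ of degree at most $k$, and it vanishes when $k$ is zero or odd.
The requirement therefore prescribes finitely many mixed moments, consistently with symmetry.
Since monomials are linearly independent, $e^{(1)}$ can be taken in a fixed finite-dimensional space, with coefficients bounded in $\lambda$.
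Put
\[
d=\vartheta(t/\kappa)\left[\frac{g^\lambda-g}{\lambda}-\sum_kr_ku_k-\Rad e^{(1)}\right].
\]
This function is even in $v$, and its moments below order $\nu$ vanish.
Lemma~\ref{lem:cost} and Cauchy's estimates bound $\|d\|$ uniformly in $\lambda$.
Let $e^{(2)}$ be given by Lemma~\ref{lem:radon}, and set $e_\lambda=e^{(1)}+e^{(2)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}
Let
\[
\mathcal K=\{(m,n):m\ge1,\ n\ge0,\ m+n\text{ even},\ m+n<\nu\}.
\]
If $\nu\le2$, this set is empty.
In that case take $f=f_0=s_\nu$, omit $\mathbf c$, fix a small $\kappa$, and go to Step 4.

Otherwise, let $\Gamma_0$ be the log odds of the Student distribution function, and put $\psi_{mn}(v)=mv^{m-1}\Gamma_0(v)^n$.
These functions are odd for $(m,n)\in\mathcal K$.
Since $\Gamma_0(v)\sim\nu\log v$ as $v\to\infty$, the functions $v^k\Gamma_0^n$ with integers $k,n\ge0$ are linearly independent.
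By \eqref{eq:layer}, replacing a distribution $G_1$ by $G_2$ changes $\mu_{mn}$ by
\begin{equation}\label{eq:change}
-\int mv^{m-1}\int_{G_1(v)}^{G_2(v)}L(p)^n\dd p\dd v.
\end{equation}

\emph{Step 1: cancelling derivatives at zero.}
I construct $f$ of the form \eqref{eq:f} such that, with $\mathbf c=0$,
\begin{equation}\label{eq:flat}
\partial_t^k\mu_{mn}\big|_{t=0}=0\qquad\text{for }(m,n)\in\mathcal K\text{ and }m+n<k\le N.
\end{equation}
Every such $f$ is even in $b$, so \eqref{eq:flat} holds for odd $k$.
It also holds for $n=0$, since $\mu_{m0}=\E(a+tb)^m$.
Start from $f=s_\nu$, and treat the even values $k=4,6,\ldots$ up to $N$ in turn.

At stage $k$, add $w(a)\beta(b)$ to $f$, where $w,\beta\in\mathcal G$, $w\ge0$, and $\int b^l\beta\dd b=\mathbf 1\{l=k\}$ for $0\le l\le k$.
Positivity of the new density is checked below.
By Taylor's formula, the change in the distribution function of $a+tb$, divided by $t^k$, tends to $w^{(k-1)}(v)/k!$ as $t\to0$.
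This quotient decays faster than any power of $v$, uniformly in $|t|\le1$.
Apply dominated convergence in \eqref{eq:change}, using \eqref{eq:log}, and integrate by parts.
The change in $\mu_{mn}$ is
\[
\frac{t^k}{k!}\int\psi_{mn}^{(k-1)}w\dd v+o(t^k).
\]
Derivatives of order below $k$ are thus unaffected.

Consider the vectors $(\int\psi_{mn}^{(k-1)}w\dd v)$, indexed by the pairs in $\mathcal K$ with $n\ge1$ and $m+n<k$.
As $w$ ranges over the nonnegative elements of $\mathcal G$, they form a convex cone.
I claim that this cone is the whole space.
If not, some nontrivial linear combination $\psi$ of these $\psi_{mn}$ satisfies $\int\psi^{(k-1)}w\dd v\ge0$ for every such $w$.
Because $m\le k-3$, the function $\psi$ has order $k-7/2$.
Hence $\psi^{(k-1)}$ is bounded, and $\psi^{(k-2)}$ tends to zero at both ends of $\R$.
The function $\psi^{(k-1)}$ is even, so taking $w$ to be a symmetric pair of narrow normal densities shows that $\psi^{(k-1)}\ge0$.
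Then $\psi^{(k-2)}$ is monotone and must vanish.
This makes $\psi$ a polynomial, contrary to linear independence.
We can therefore choose $w$ to cancel all the unwanted derivatives of order $k$.

It remains to choose $\beta$.
With $\varphi$ the standard normal density, take
\[
\beta(b)=\frac{\varphi(b-x)+\varphi(b+x)}{2x^k}+P_x(b)\varphi(b),
\]
where $P_x$ is the even polynomial of degree at most $k$ that gives the required moments.
As $x\to\infty$, the moments of the first term tend to the required values, so the coefficients of $P_x$ tend to zero.
For large $x$, therefore, $w(a)\beta(b)\ge-s_\nu(a,b)/(2N)$.
There are fewer than $N$ stages, so $f\ge s_\nu/2$ throughout.
Also $f\le Cs_\nu$, since the added terms have Gaussian tails.

\emph{Step 2: exact cancellation on an interval.}
Let $p_{mn}$ be the Taylor polynomial of degree $m+n$ of $\mu_{mn}(t,0)$.
By \eqref{eq:flat}, $\mu_{mn}(t,0)-p_{mn}(t)=O(|t|^{N+1})$.

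The $\psi_{mn}$ are odd and linearly independent, and polynomials are dense in $L^2(\varphi)$.
Hence there are odd polynomials $P_l$, indexed by $l\in\mathcal K$, for which the square matrix $(\int\psi_{mn}P_l\varphi\dd v)$ is invertible.
Use $\chi_l=(P_l\varphi)'$ in \eqref{eq:g}.
By \eqref{eq:change}, this matrix is minus the Jacobian of $(\mu_{mn})$ with respect to $\mathbf c$ at the origin.
The implicit function theorem gives a real analytic $\mathbf c(t)$ near zero with
\begin{equation}\label{eq:exact}
\mu_{mn}(t,\mathbf c(t))=p_{mn}(t)\quad\text{for all }(m,n)\in\mathcal K,\qquad\mathbf c(t)=O(|t|^{N+1}).
\end{equation}

\emph{Step 3: the prior at zero cost.}
Put $d(v,t)=\vartheta(t/\kappa)\sum_lc_l(t)\chi_l(v)$.
Its moments of order zero and of odd order vanish.
For even $m$ with $2\le m<\nu$, the function $\mu_{m0}(t,0)$ already equals $p_{m0}(t)$, so \eqref{eq:exact} shows that the $m$th moment of $d$ vanishes too.
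Each derivative of $\vartheta(t/\kappa)\mathbf c(t)$ of order $k\le N$ is $O(\kappa^{N+1-k})$.
Thus $\|d\|=O(\kappa)$.

Fix $\kappa$ so small that Lemma~\ref{lem:transfer} applies and that the function $e$ from Lemma~\ref{lem:radon} satisfies $|e|\le s_\nu/4$.
Then $f_0=f+e$ is a continuous symmetric density with $s_\nu/4\le f_0\le Cs_\nu$.
Its projections are $g(\cdot\,;t,\mathbf c(t))$ for $|t|\le\kappa$.

\emph{Step 4: the priors at positive cost.}
Along $\theta=(t,\mathbf c(t))$, every $\mu_{mn}$ with $m+n<\nu$ is now a polynomial of degree at most $m+n$.
By \eqref{eq:J}, all the remainders $r_k$ vanish, for every $\lambda$.
Put $f_\lambda=f_0+\lambda e_\lambda$, with $e_\lambda$ from Lemma~\ref{lem:transfer}.
For all $\lambda$ up to some $\bar\lambda>0$, this is a continuous symmetric density between $s_\nu/8$ and $Cs_\nu$.
Moreover, $\Rad f_\lambda=g^\lambda$ for $|t|\le\kappa$.

Under $F[f_\lambda,\kappa]$ we have $S_t=\pi+\delta t+a+\kappa tb$.
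By Lemma~\ref{lem:cost}, the best response for $t\in[0,1]$ is
\[
G\bigl(v+\pi+\delta t;\ \kappa t,\mathbf c(\kappa t)\bigr),
\]
which does not depend on $\lambda$.\qed

\subsection{Proof of Proposition~\ref{prop:lb}}
Translating both priors leaves $D$ unchanged, so in part (a) I take $\pi=\delta=0$.

\emph{Upper bound in (a).}
Apply Lemma~\ref{lem:transfer} with $f=s_\nu$, no parameters $\mathbf c$, and a fixed small $\bar\kappa\le1/4$.
Put $f_\lambda=s_\nu+\lambda e_\lambda$, which is a density for small $\lambda$.
Here $\mu_{mn}(t)=(1+t^2)^{m/2}\mu_{mn}(0)$ is even in $t$.
By \eqref{eq:J}, $|r_k(t,\lambda)|\le Ct^4$ for every even $k$ with $2\le k<\nu$ and $|t|\le\bar\kappa$.

The distribution functions of $\Rad f_\lambda(\cdot,t)$ and $g^\lambda$ therefore differ by at most $C\lambda t^4$.
They differ only on a fixed compact set, where the second is bounded away from zero and one.
Hence their ratio, and the ratio of their survival functions, are $1+O(\lambda t^4)$ uniformly.
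Convolution with the distribution of $\lambda\xi$ preserves these bounds.
Denoting the two convolutions by $\tilde H$ and $H$, we get
\[
\sup_y|L(\tilde H(y))-L(H(y))|\le C\lambda t^4.
\]

By Lemma~\ref{lem:br}, a root of $x=L(\tilde H(v+\lambda x))$ is the log odds of the best response under $f_\lambda$.
With $H$ in place of $\tilde H$, the root is $\Gamma(v)$.
In the notation of Lemma~\ref{lem:cost}, $(L\circ H)'(y)$ equals $\Gamma'/(1+\lambda\Gamma')$ at $v(y)$, which is bounded.
For small $\lambda$, the function $x-L(H(v+\lambda x))$ thus has slope at least $1/2$.
The perturbed equation consequently has a root within $C\lambda t^4$ of $\Gamma(v)$.
Replacing $t$ by $\kappa t$ gives $D(\lambda,F[f_\lambda,\kappa])\le C\lambda\kappa^4$.

\emph{Lower bound in (a).}
Let $F$ be any prior with a finite mean, and write $D=D(\lambda,F)$.
We may assume that $D\le1$.
Differentiating $\Lambda(x)$ and $h(\Lambda(x))$ shows that
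\[
|G_t-G_t^*|\le CD\min\{G_t^*,1-G_t^*\},\qquad|h(G_t)-h(G_t^*)|\le CD\,h(G_t^*).
\]
Since $\nu>2$, integration gives $|A-A^*|+|B-B^*|\le CD$ on $[0,1]$.
In particular, $F$ has finite second moments.
By \eqref{eq:var}, both $A+2\lambda B$ and $A^*$ are quadratic.
Let $\nabla^4$ be the fourth difference at $t=0,\frac14,\frac12,\frac34,1$.
It follows that $\lambda|\nabla^4B^*|\le CD$.

Now $B^*(t)=B^*(0)\sqrt{1+\kappa^2t^2}$, where $B^*(0)>0$ depends only on $\nu$.
The fourth derivative of $\sqrt{1+x^2}$ is $(12x^2-3)(1+x^2)^{-7/2}$, which is below $-1$ on $[0,1/4]$.
Hence $|\nabla^4B^*|\ge B^*(0)(\kappa/4)^4$, and $D\ge C^{-1}\lambda\kappa^4$.

\emph{Part (b).}
Fix the covariates.
Let $(x_i,x_j)$ and $(\tilde x_i,\tilde x_j)$ be equilibrium log odds in the two games.
Since $\Lambda'\le1/4$, Assumption~\ref{as:lip} and part (a) give
\[
|\tilde x_i-x_i|\le C\lambda\kappa^4+\tfrac K4|\tilde x_j-x_j|,\qquad|\tilde x_j-x_j|\le\tfrac K4|\tilde x_i-x_i|.
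\]
Both differences are therefore at most $C\lambda\kappa^4/(1-K^2/16)$.
The Kullback--Leibler divergence between Bernoulli distributions with log odds $x$ and $\tilde x$ is at most $(x-\tilde x)^2/8$.
Actions are conditionally independent, and the covariates have the same distribution in both games.
The divergence between the two samples is thus at most a constant times $M\lambda^2\kappa^8$.
Pinsker's inequality gives the result.\qed

\end{document}
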